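\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\gw}[1]{\|#1\|_{\mathrm{gw}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Doubly exponential degrees in border basis computation\\ with gradient-weighted normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient-weighted normalization makes the approximate Buchberger--M\"oller (ABM) algorithm consistent under scaling of its input points. The set of terms that the algorithm returns is connected to $1$, but it need not be an order ideal. We study how large its degree can be. Let the points lie in $[-1,1]^n$, let $\epsilon$ be a sufficiently small tolerance, and put $L=\ln(1/\epsilon)$. We prove that a set of terms that is connected to $1$ and supports an approximate border basis has degree at most $(C^nL)^{n2^n}$, whatever the number of points. The exponent $n2^n$ is optimal for every $n$. For all $\epsilon$ below an absolute constant, we then construct very large point sets for which this set of terms is unique and has degree at least $L^{2^{n-O(n^{1/3})}}$. A degree that is doubly exponential in $n$ is therefore forced at a fixed tolerance, for the ABM algorithm and for any other algorithm with the same guarantees. On these inputs, no order ideal supports an approximate border basis.
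\end{abstract}

\section{Introduction}

The polynomials that vanish on a finite set $X\subset\R^n$ form its vanishing ideal. When the points are noisy, one looks instead for polynomials $g$ with $\|g(X)\|\le\epsilon$, and this requirement has a meaning only after $g$ is normalized. Kera~\cite{kera} proposed to weight each coefficient of $g$ by the size of the gradient of its term on $X$. He showed that the ABM algorithm~\cite{limbeck} then becomes stable under perturbation and consistent under scaling, at the same order of cost.

The algorithm returns a set of terms $\cO$ and one approximately vanishing polynomial for each border term of $\cO$. Theorem~5.3 of~\cite{kera} states that these polynomials form a border prebasis \emph{if $\cO$ is an order ideal}. Kera and Kehrein~\cite{kk} showed that this hypothesis can fail and that, in general, $\cO$ is only connected to $1$. Two questions arise. Can a better algorithm always meet the hypothesis? And when it fails, is the output still bounded in terms of $n$ and $\epsilon$ alone, by something as moderate as the bound $O(\log(1/\epsilon))$ on the degree that is known for a data-independent normalization~\cite{wkp}?

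We call $\cO$ an \emph{inner set} if it is connected to $1$, no normalized polynomial in its span vanishes approximately, and each border term has one that does (Definition~\ref{def:inner}). The ABM algorithm always returns an inner set. With $X\subset[-1,1]^n$ and $L=\ln(1/\epsilon)\ge2$, our results are as follows.
\begin{itemize}
\item Every inner set has degree at most $(C^nL)^{n2^n}$, where $C$ is an absolute constant (Theorem~\ref{thm:upper}). The bound does not depend on $|X|$.
\item For each $n$ and all sufficiently small $\epsilon$, some $X$ has an inner set of degree at least $c_n(L/\ln L)^{n2^n}$ (Theorem~\ref{thm:sharp}). Hence $n2^n$ is the exact exponent.
\item For $n\ge13$ and all $\epsilon$ below an absolute constant, some $X$ has exactly one inner set, and its degree is at least $L^{2^{n-2n^{1/3}-11}}$. For $n\ge11$ and $L\ge Cn^6$, the same holds with $L^{2^{n-12}}$ (Corollary~\ref{cor:main}).
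\end{itemize}

The third result answers both questions for every algorithm at once. The unique inner set is not an order ideal, so the hypothesis in~\cite{kera} cannot be removed. Its degree is doubly exponential in $n$ at a constant tolerance, whereas an order ideal would have degree $O(nL^2)$. The example is the same for all degree-compatible term orderings, and it works for every tolerance in $[\epsilon/2,\epsilon]$.

These are worst-case statements. Our point sets are enormous, as they must be since $|\cO|\le|X|$, and our constants are far from practical. The results limit what can be proved independently of the sample size. They do not conflict with complexity bounds in terms of $|X|$.

\section{Related Work}

Approximate border bases were developed in~\cite{heldt,limbeck}, and sets connected to $1$ go back to Mourrain~\cite{mourrain}. The closest work is~\cite{kk}. Its Definition~3.6 introduces the data-dependent notion of approximate border basis that we use, and its Example~5.13 gives an ABM output that is not an order ideal. Wirth, Kera and Pokutta~\cite{wkp} proved a sample-independent degree bound for the oracle approximate vanishing ideal algorithm. Their proof uses all divisors of a candidate term, which are available because that algorithm tests a term only when its proper divisors have been accepted~\cite{wp}. We know of no earlier sample-independent bound, upper or lower, for sets that are merely connected to $1$ under gradient-weighted normalization.

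Doubly exponential degrees are familiar from the work of Mayr and Meyer~\cite{mm} on ideals given by generators. Our inputs are points, and the mechanism is metric. The logarithm of the norm of $x^a$ is a convex function of $a$, and the question is how long a path can be without visiting many points of a region where this function is almost affine.

Several tools are borrowed. Smoothing by the logarithmic Laplace transform and its self-concordance come from Klartag~\cite{klartag} and Bubeck and Eldan~\cite{be}. Our volume comparison adapts the device of Dudley~\cite{dudley} and Bronshteyn and Ivanov~\cite{bi} for approximating convex bodies; see~\cite{aafm} for related counts of Macbeath regions. The ill-conditioning of real monomials is classical~\cite{beckermann}. So is the fact that log-normal weights counteract it~\cite{bci}, which lies behind identity~\eqref{eq:gauss} below.

\section{Preliminaries}

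It is convenient to let $X$ be a nonempty finite family of points of $\R^n$ with positive weights $\omega(\mathbf x)$, and to write $\|f\|_X^2=\sum_{\mathbf x\in X}\omega(\mathbf x)f(\mathbf x)^2$. An \emph{ordinary} set has distinct points and unit weights. We call $\sqrt{\omega(\mathbf x)}$ the \emph{amplitude} of $\mathbf x$, and $\sqrt{\omega(\mathbf x)}f(\mathbf x)$ the \emph{weighted value} of $f$.

\begin{definition}[\cite{kera}]
The \textbf{gradient-weighted norm} is the semi-norm given by $\gw{1}=0$,
\[
\gw{t}^2=\frac{\sum_k\deg_k(t)^2\,\|t/x_k\|_X^2}{\sum_k\deg_k(t)^2}\quad\text{for a term }t\ne1,
\qquad
\Bigl\|\sum_t c_tt\Bigr\|_{\mathrm{gw}}^2=\sum_tc_t^2\gw{t}^2 .
\]
The sums over $k$ run over the variables that divide $t$.
\end{definition}

\begin{definition}\label{def:inner}
Let $\cO$ be a finite set of terms, with border $\partial\cO=(\bigcup_kx_k\cO)\setminus\cO$, and let $\epsilon>0$.
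\begin{enumerate}
\item $\cO$ is \textbf{connected to $1$} if $1\in\cO$ and every other term of $\cO$ is a variable times a term of $\cO$.
\item $\cO$ is \textbf{$\epsilon$-independent} if $\|f\|_X>\epsilon\gw f$ for every nonzero $f$ in its span.
\item $\cO$ is an \textbf{$\epsilon$-inner set} if it is connected to $1$ and $\epsilon$-independent, and $\cO\cup\{b\}$ is not $\epsilon$-independent for any $b\in\partial\cO$.
\end{enumerate}
\end{definition}

If $\cO$ is connected to $1$ and $\epsilon$-independent, then $\|t\|_X>0$ for $t\in\cO$, so every nonconstant term of $\cO\cup\partial\cO$ has positive gradient-weighted norm. Thus (3) says that for each border term $b$ there is a polynomial $g_b$, supported on $\cO\cup\{b\}$ and involving $b$, with $\gw{g_b}=1$ and $\|g_b\|_X\le\epsilon$. The $g_b$ form an approximate border basis in the sense of \cite[Definition~3.6]{kk}, with order ideals replaced by sets connected to $1$. Since $\epsilon$-independence implies $|\cO|\le|X|$, every $\epsilon$-independent set connected to $1$ extends to an $\epsilon$-inner set.

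\begin{remark}\label{rem:abm}
The ABM algorithm of~\cite{kera} starts from $\cO=\{1\}$ and visits the border terms $b$ in the order of a degree-compatible term ordering. It minimizes $\|f\|_X$ subject to $\gw f=1$ over the span of $\cO\cup\{b\}$, by solving a generalized eigenvalue problem. If the minimum exceeds $\epsilon$, then $b$ joins $\cO$; otherwise, the minimizer joins the basis. So $b$ is accepted exactly when $\cO\cup\{b\}$ is $\epsilon$-independent, and the output is an $\epsilon$-inner set.
\end{remark}

\begin{lemma}\label{lem:weights}
Suppose that a weighted family in a cube satisfies finitely many conditions of the form ``$\cO$ is $\epsilon$-independent'' or ``$\|f\|_X<\epsilon\gw f$''. Then so does some ordinary set in the same cube.
\end{lemma}
\begin{proof}
The first condition says that a quadratic form is positive definite. Hence both conditions are open in the points and weights. Both are also invariant under a common scaling of the weights. We may therefore take the weights rational, then integral, and finally replace a point of weight $\omega$ by $\omega$ distinct nearby points.
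\end{proof}

\paragraph{Other notation}
The degree of a set of terms is the largest total degree of its elements. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, $e_k$ for the unit vectors, and $L=\ln(1/\epsilon)$. Both constructions use the following identity. Let $z$ be a linear map from $\R^m$ to a Euclidean space, let $v_k=z(e_k)$, and let $\gamma>0$. Put
\[
\xi(c)=\bigl(\gamma e^{2\ip{c}{v_k}}\bigr)_{k=1}^m,\qquad
\Phi(a)=\gamma^{|a|_1}e^{|z(a)|^2},\qquad
E(c,c')=e^{-|c-c'|^2}.
\]
Then, for every $a\in\N^m$,
\begin{equation}\label{eq:gauss}
e^{-|c|^2}\,\xi(c)^a=\Phi(a)\,E(z(a),c).
\end{equation}

\section{The largest degree of an inner set}

\subsection{A sample-independent upper bound}

We first show that a long path meets, many times, an ellipsoid on which a given convex function is almost affine. We use three published facts.
\begin{itemize}
\item[(F1)] A centered log-concave real random variable $U$ satisfies $\mathbb EU^3\le2(\mathbb EU^2)^{3/2}$ \cite[Lemma~2]{be}.
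\item[(F2)] Let $\psi$ be smooth on $\R^m$ with Hessian $H\succ0$, and put $\|w\|_a^2=w^\top H(a)w$. If $|\nabla^3\psi(a)[w,w,w]|\le2\|w\|_a^3$ for all $a,w$, then $(1-r)^2H(a)\preceq H(a+w)\preceq(1-r)^{-2}H(a)$ whenever $\|w\|_a\le r<1$ \cite[Theorem~2.1.1]{nn}.
\item[(F3)] A log-concave probability density $f$ on $\R^m$ with covariance matrix $\Sigma$ satisfies $2^{-7m}\le\sqrt{\det\Sigma}\,\sup f\le2^{8m}m^{m/2}$ \cite[Theorem~5.14]{lv}.
\end{itemize}

\begin{lemma}\label{lem:flat}
Let $\varphi:\R^m\to\R$ be convex and $1$-Lipschitz, and let $N\ge1$ be an integer. Let $a_1,\dots,a_J\in\R^m$ satisfy $|a_{i+1}-a_i|\le1$, where $J\ge(81^mN)^{2^m}$. Then there are $c,\bar p\in\R^m$ and an ellipsoid $\cE$ centered at $0$ such that $a_i\in c+\cE$ for more than $N$ indices $i$, and
\begin{equation}\label{eq:flat}
\varphi(c+w)\le\varphi(c)+\ip{\bar p}{w}+12m^2\qquad\text{for all }w\in2\cE .
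\end{equation}
\end{lemma}

\begin{proof}
\textit{Smoothing.} Let $\chi=\varphi+|\cdot|$. Its Legendre transform $\chi^*$ is bounded below, finite on some unit ball, and infinite outside the ball of radius $2$ about $0$. Define
\[
\psi(a)=\ln\int e^{\ip ap-\chi^*(p)}\,dp,\qquad f_a(p)=e^{\ip ap-\chi^*(p)-\psi(a)}.
\]
The density $f_a$ is log-concave. Its mean is $\nabla\psi(a)$, its covariance is $H(a)=\nabla^2\psi(a)\succ0$, and its third central moment is $\nabla^3\psi(a)$. So $|\nabla\psi|\le2$, and (F2) applies by (F1). Since $\sup f_a=e^{\chi(a)-\psi(a)}$, fact (F3) confines $\chi-\psi+\frac12\ln\det H$ to an interval of length $15m\ln2+\frac m2\ln m$. For $\|w\|_c\le\frac12$, the Hessian on the segment from $c$ to $c+w$ lies between $H(c)/4$ and $4H(c)$. Hence
\[
\chi(c+w)-\chi(c)-\ip{\nabla\psi(c)}{w}\le\tfrac12+16m\ln2+\tfrac m2\ln m\le12m^2 .
\]
Subtracting the subgradient inequality for $|\cdot|$ at $c$, we obtain \eqref{eq:flat} for every $c$, with a suitable $\bar p$ and with $\cE=\cE_c:=\{w:\|w\|_c\le\frac14\}$.

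\textit{Counting.} Suppose that no set $c+\cE_c$ contains $a_i$ for more than $N$ indices. Let $U_i=\{c:\|c-a_i\|_{a_i}\le\frac15\}$. For $c\in U_i$, (F2) gives $a_i\in c+\cE_c$ and $H(c)\succeq H(a_i)/2$. In particular, every point lies in at most $N$ of the $U_i$.

Put $Q=81^mN$ and $W_r=Q^{2^{r-1}}$ for $r\ge1$, so that $W_{r+1}=QW_1\cdots W_r$ for $r\ge0$. We may assume $J=W_{m+1}$. Write the eigenvalues of $H(a_i)$ as $\rho_l^{-2}$, with $\rho_1\le\dots\le\rho_m$. The \emph{type} of $i$ is the largest $r\in\{0,\dots,m\}$ such that $\rho_l\le W_l$ for all $l\le r$. Then $\rho_l>W_{r+1}$ for $l>r$.

Fix $r$, let $W=W_{r+1}$, and split the indices into blocks of $W$ consecutive ones. Consider one block. For $i$ of type $r$ in it, let $U_i'\subset U_i$ be the coaxial ellipsoid with semi-axes $\min(\rho_l,W)/5$. These ellipsoids lie in one ball of radius $2W$. The map $c\mapsto c+W\nabla\psi(c)$ is injective and sends that ball into a ball of radius $4W$. With $\beta_m$ the volume of the unit ball, it follows that
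\[
\sum_i\int_{U_i'}\det(I+WH(c))\,dc\le N\beta_m(4W)^m .
\]
Each integral is at least
\[
\beta_m\prod_{l=1}^m\frac{\min(\rho_l,W)}5\Bigl(1+\frac W{2\rho_l^2}\Bigr)\ge\beta_m\frac{(W/10)^m}{W_1\cdots W_r}.
\]
So the block contains at most $40^mNW_1\cdots W_r=(40/81)^mW$ indices of type $r$. Summing over blocks and types gives $1\le(m+1)(40/81)^m$, which is false because $m+1\le2^m$.
\end{proof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $X\subset[-1,1]^n$ be weighted or ordinary, and let $L\ge2$. Then every $\epsilon$-independent set connected to $1$ has degree at most $(C^nL)^{n2^n}$.
\end{theorem}

\begin{proof}
Let $D\ge1$ be the degree. The set contains a chain of $D$ nonconstant terms, each a variable times the previous one. Along the chain, the set of variables that occur takes at most $n$ values. So there are $J$ consecutive terms $t_i=x^{a_i}$, with $D/n\le J\le D$, in which exactly the same variables occur, say $x_1,\dots,x_m$.

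\textit{Removing small coordinates.} Since $X\subset[-1,1]^n$, we have $\gw{t_i}\ge\|t_i\|_X$. Also, $\|t_i/x_k\|_X\le D\gw{t_i}\le(D/\epsilon)\|t_i\|_X$ for $k\le m$. Let $\delta=\epsilon^2/(2nD^2)$, and let $X'$ consist of the points with $|x_k|\ge\delta$ for all $k\le m$. Then
\[
\|t_i\|_{X\setminus X'}^2\le\delta^2\sum_{k\le m}\|t_i/x_k\|_X^2\le\frac{\epsilon^2}{4J}\|t_i\|_X^2 .
\]
By $\epsilon$-independence and the Cauchy--Schwarz inequality, all real $\lambda_i$ satisfy
\begin{equation}\label{eq:riesz}
\Bigl\|\sum_i\lambda_it_i\Bigr\|_{X'}\ge\frac\epsilon2\Bigl(\sum_i\lambda_i^2\|t_i\|_{X}^2\Bigr)^{1/2}\ge\frac\epsilon2\Bigl(\sum_i\lambda_i^2\|t_i\|_{X'}^2\Bigr)^{1/2}.
\end{equation}
In particular, $X'$ is nonempty.

\textit{Low rank on a flat ellipsoid.} Put $\Lambda=\ln(1/\delta)$. On $X'$, the vector $p=(\ln|x_k|)_{k\le m}$ lies in $[-\Lambda,0]^m$. Hence $\phi(a)=\ln\|e^{\ip ap}\|_{X'}$ is convex and $n\Lambda$-Lipschitz. Let $\Theta=12n^3\Lambda$, $g=\lceil37n^3\Lambda\rceil$ and $N=(2g)^m$. Suppose that $J\ge(162g)^{m2^m}$. Lemma~\ref{lem:flat}, applied to $\phi/(n\Lambda)$, gives $c,\bar p,\cE$ such that more than $N$ of the $a_i$ lie in $c+\cE$ and
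\[
\phi(c+w)\le\phi(c)+\ip{\bar p}w+\Theta\qquad(w\in2\cE).
\]
For such an $a_i=c+w$, put $\zeta=\ip w{p-\bar p}$. Up to a constant factor, $|t_i|$ equals $e^{\ip cp}e^\zeta$ on $X'$. The last inequality, together with $\phi(c+w)\ge2\phi(c)-\phi(c-w)$, gives
\[
\|e^{\ip cp}e^{\pm2\zeta}\|_{X'}\le e^{\phi(c)+\Theta},\qquad\|e^{\ip cp}e^{\zeta}\|_{X'}\ge e^{\phi(c)-\Theta}.
\]
Moreover, $|e^\zeta-\sum_{r<g}\zeta^r/r!|\le2^{-g}(e^{2\zeta}+e^{-2\zeta})$. Therefore $t_i/\|t_i\|_{X'}$ is within $2^{1-g}e^{2\Theta}$ of a function of the form
\[
(\text{product of signs of some of }x_1,\dots,x_m)\cdot e^{\ip cp}\cdot(\text{polynomial in }p\text{ of degree}<g).
\]
These functions span a space of dimension at most $N$. So some combination of the approximants, with a unit coefficient vector, is zero. Now \eqref{eq:riesz} yields $\epsilon/2\le\sqrt J\,2^{1-g}e^{2\Theta}$. Since $4\sqrt J/\epsilon\le e^\Lambda$, this means $2^g\le e^{25n^3\Lambda}$, contrary to the choice of $g$.

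We conclude that $D<n(162g)^{n2^n}$. For $\rho=D^{1/(n2^n)}$, this reads
\[
\rho\le C_1n^3\bigl(2L+\ln(2n)+2n2^n\ln\rho\bigr)
\]
with $C_1$ absolute. Using $\ln\rho\le2\sqrt\rho$, we obtain $\rho\le C^nL$.
\end{proof}

\begin{remark}\label{rem:ideal}
An order ideal that contains $t$ also contains $1,x_k,\dots,x_k^{\deg_k(t)}$. The case $n=1$ of the theorem, applied to each coordinate projection of $X$, thus bounds the degree of an $\epsilon$-independent order ideal by $n(CL)^2$. The doubly exponential growth below is due entirely to missing divisors.
\end{remark}

\subsection{Optimality of the exponent}

\begin{theorem}\label{thm:sharp}
For every $n\ge1$ there is $c_n>0$ such that, for all sufficiently small $\epsilon$, some ordinary set $X\subset[0,1]^n$ has an $\epsilon$-inner set of degree at least $c_n(L/\ln L)^{n2^n}$.
\end{theorem}

\begin{proof}
Let $d\ge4$ be an integer and $\mu=d^n$. We build a monotone lattice path whose terms are $\epsilon$-independent.

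\textit{Blocks.} A block of type $k$ consists of $\mu$ unit steps. Its $r$-th step is $e_{k+v}$, with indices modulo $n$, where $v\le n-1$ is maximal such that $d^v\mid r$. The \emph{positions} of the block are the points reached after $r=0,\dots,\mu-1$ steps. At position $r$, coordinate $k+v$ has grown by $\lfloor r/d^v\rfloor-\lfloor r/d^{v+1}\rfloor$. Once the higher base-$d$ digits of $r$ are fixed, this is an injective function of digit $v$. Consequently:
\begin{quote}
$(*)$ For any lattice point $a$, the positions of a block other than $a$ are covered by at most $nd$ hyperplanes that avoid $a$, each fixing one coordinate.
\end{quote}
Indeed, take the $d$ hyperplanes given by the top digit and keep those that avoid $a$. If one contains $a$, continue inside it with the next digit. A position that survives all $n$ stages equals $a$.

Write the displacement of a block of type $k$ as $\mu\mathsf Be_k$. Then $|\mathsf Be_k-e_k|_1\le2/d\le\frac12$, so $\mathsf B^{-1}$ has $\ell_1$ operator norm at most $2$. With $\alpha=\mathsf B^{-1}a$, define the linear forms $y_k(a)=\alpha_k-\alpha_n$ for $k<n$ and $y_n(a)=\alpha_n$. They satisfy $|y_k(e_l)|\le2$.

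\textit{The path.} Let $R_k=\mu^{2^k-1}$, so that $\mu R_k=(\mu R_{k-1})^2$, and let $\Delta_k(\rho)=\dist(\rho,2R_k\Z)$. Start at $0$ and perform rounds $\rho=0,\dots,R_n-1$. Round $\rho$ has one block of type $n$, and two blocks of type $k$ for each $k<n$ with $\Delta_k(\rho+1)>\Delta_k(\rho)$. Then $y_k=\mu\Delta_k(\rho)$ at the start of round $\rho$, for every $k\le n$. During the round, $y_k$ moves by at most $4n\mu$. List the positions of all blocks as $a_0,\dots,a_{D-1}$. We have $\mu^{2^n}\le D\le2n\mu^{2^n}$. Put
\begin{gather*}
g=4n^2(36n)^nd,\qquad\Gamma=(6D)^g,\qquad K=\ln(2D\Gamma),\\
z(a)=\sqrt K\Bigl(\frac{y_k(a)}{\mu R_{k-1}}\Bigr)_{k=1}^n,\qquad z_i=z(a_i).
\end{gather*}
Since $|y_k(a_i)|\le5n\mu R_k$, we have $|\ip{z_i}{v_l}|\le A:=10n^2K$.

\textit{Interpolation.} Fix $i$, and call $j$ \emph{near} if $|z_i-z_j|^2\le K$. The rounds $\rho_i,\rho_j$ of $i$ and a near $j$ satisfy $|\Delta_k(\rho_j)-\Delta_k(\rho_i)|\le9nR_{k-1}$ for all $k$. On an interval of length $R_k$, the function $\Delta_k$ has at most two affine pieces, of slopes $\pm1$. So the $k$-th condition cuts this interval down to at most $36n$ intervals of length $R_{k-1}$. Applying this for $k=n,\dots,1$ leaves at most $2(36n)^n$ rounds, each with at most $2n$ blocks.

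By $(*)$, the near $a_j\ne a_i$ are covered by at most $g$ hyperplanes $\{a:a^{(k)}=b\}$ that avoid $a_i$. Here $a^{(k)}$ is the $k$-th coordinate and $b\in[0,D]$ is an integer. Take the product over these hyperplanes:
\[
P_i(a)=\prod\frac{e^{-a^{(k)}/D}-e^{-b/D}}{e^{-a_i^{(k)}/D}-e^{-b/D}}=\sum_{\beta\in\{0,\dots,g\}^n}p_{i,\beta}\,e^{-\ip\beta a/D}.
\]
Each denominator has modulus at least $1/(eD)$, so $\sum_\beta|p_{i,\beta}|\le\Gamma$. Also, $P_i(a_i)=1$, and $P_i(a_j)=0$ for every other near $j$.

\textit{The points.} Take $\gamma=e^{-2A}$ in \eqref{eq:gauss}. For each $i$ and $\beta$, place the point $(\xi(z_i)_k\,e^{-\beta_k/D})_{k}$ with amplitude $e^{-|z_i|^2}$. Its coordinates lie in $[e^{-4A-g},1]$. The weighted value of $x^{a_j}/\Phi(a_j)$ there is $E(z_i,z_j)e^{-\ip\beta{a_j}/D}\le1$.

Let $f=\sum_j\lambda_jx^{a_j}/\Phi(a_j)$, and choose $i$ with $|\lambda_i|$ maximal. Combining the weighted values of $f$ with the coefficients $p_{i,\beta}$ gives
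\[
\Gamma\|f\|_X\ge\Bigl|\sum_j\lambda_jE(z_i,z_j)P_i(a_j)\Bigr|\ge|\lambda_i|(1-D\Gamma e^{-K})=\frac{|\lambda_i|}2 .
\]
On the other hand, the lower bound on the coordinates gives $\gw f\le e^{4A+g}D(g+1)^{n/2}|\lambda_i|$. Hence $\{x^{a_j}\}$ is $\epsilon$-independent whenever $L\ge C_nd\ln d$, with $C_n$ depending only on $n$. This set is connected to $1$ and has degree at least $d^{n2^n}-1$. Choose $d$ to be the integer part of a small multiple of $L/\ln L$, apply Lemma~\ref{lem:weights}, and extend to an inner set.
\end{proof}

\section{Point sets that force a doubly exponential degree}

Theorem~\ref{thm:sharp} shows that one inner set has a large degree. An algorithm might find another. We now remove all choice, and we do so at a tolerance that does not depend on $n$. The idea is to use a variable $u$ that divides the terms of a chain exactly once. Points with $u=0$ are invisible to these terms, but they are visible to their gradients. Such points can make every term that leaves the chain approximately vanishing.

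\subsection{From guarded walks to point sets}

Throughout this section, $\kappa=10^{-3}$.

\begin{definition}
A \textbf{walk} of length $D$ is a sequence $0=a_0,\dots,a_D\in\N^m$ with $a_{i+1}=a_i+e_{k_i}$. An \textbf{exit} is a vector $a_i+e_k$ that is not on the walk. The walk is \textbf{$A$-guarded} if there are a linear map $z$ from $\R^m$ to a Euclidean space and a finite set $\cC$ in that space with the following properties, where $z_i=z(a_i)$ and $v_k=z(e_k)$.
\begin{itemize}
\item[(G1)] $\sum_{j\ne i}E(z_i,z_j)+\sum_{c\in\cC}E(z_i,c)\le\kappa$ for all $i$.
\item[(G2)] For each exit $b$, some $c\in\cC$ satisfies $\sum_jE(z(b),z_j)\le\kappa E(z(b),c)$.
\item[(G3)] $|\ip c{v_k}|\le A$ for all $k$ and all $c\in\cC\cup\{z_0,\dots,z_D\}$.
\item[(G4)] For all $i$, some three coordinates of $a_i$ sum to at least $i/2$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:realize}
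Let $a_0,\dots,a_D\in\N^m$ be an $A$-guarded walk, and let $L\ge4A+15$. Then there is an ordinary set $X\subset[-1,1]^{m+2}$, with coordinates $(u,y,x_1,\dots,x_m)$, such that
\[
\cO=\{1,\ u,\ uyx^{a_0},\ \dots,\ uyx^{a_D}\}
\]
is the only $\epsilon'$-inner set of $X$, for every $\epsilon'\in[\epsilon/2,\epsilon]$.
\end{proposition}

\begin{proof}
Write $t_a=uyx^a$, $d_a=|a|_1+2$ and $d_i=i+2$. Take $\gamma=\kappa e^{-2A}$ in \eqref{eq:gauss}, and put $\Omega=(100\epsilon^2)^{-2}$. We use three groups of points.
\begin{center}
\begin{tabular}{lll}
group & point & amplitude\\\hline
track, $0\le j\le D$ & $(\kappa,\,1,\,e^{-1/d_j}\xi(z_j))$ & $(\kappa d_j)^{-1}e^{1-2/d_j-|z_j|^2}$\\
guards, $c\in\cC$ & $(0,\,1,\,\xi(c))$ & $\epsilon^{-1}e^{-|c|^2}$\\
two anchors & $(\pm2\epsilon,\,0,\,0)$ & $\sqrt{\Omega/2}$
\end{tabular}
\end{center}
By (G3), the coordinates of each $\xi(\cdot)$ above lie in $[\kappa e^{-4A},\kappa]$. Since $\epsilon\le\kappa^2e^{-4A-1}$, all coordinates of track points are at least $\epsilon/\kappa$.

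The term $t_a$ vanishes on the guards and anchors. By \eqref{eq:gauss}, its weighted value at track point $j$ is
\begin{equation}\label{eq:track}
\frac{\Phi(a)}{d_a}\cdot\rho e^{1-\rho}\cdot E(z(a),z_j),\qquad\rho=\frac{d_a}{d_j}.
\end{equation}
Here $\rho e^{1-\rho}\le1$, with equality for $\rho=1$. The weighted value of $t_a/u$ at guard $c$ is
\begin{equation}\label{eq:guard}
\epsilon^{-1}\Phi(a)E(z(a),c).
\end{equation}

Let $\hat t_i=d_it_{a_i}/\Phi(a_i)$. By (G1) and \eqref{eq:track}, the matrix of weighted values of the $\hat t_i$ on the track is the identity plus a matrix with row and column sums at most $\kappa$. Hence
\begin{equation}\label{eq:orth}
(1-\kappa)|\lambda|\le\Bigl\|\sum_i\lambda_i\hat t_i\Bigr\|_{\rm track}\le(1+\kappa)|\lambda| .
\end{equation}
As $\hat t_0=2uy$, this gives $\|1\|_{\rm track}\le1/\kappa\le\kappa/\epsilon$. Condition (G1) with $z_0=0$ gives $\|1\|_{\rm guards}\le\kappa/\epsilon$. Thus $\Omega\le\|1\|_X^2\le2\Omega$. Also, $\|u\|_X\ge\|u\|_{\rm anchors}=1/(50\epsilon)$.

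\textit{The set $\cO$ is $\epsilon$-independent.} We bound the contribution of each group to $\gw{\hat t_i}$.
\begin{itemize}
\item The track contributes at most $(\kappa/\epsilon)\|\hat t_i\|_{\rm track}\le2\kappa/\epsilon$.
\item On the guards, only $\hat t_i/u$ is nonzero. By (G4), the exponent vector of $t_{a_i}$ has Euclidean norm at least $(2+i/2)/\sqrt5\ge d_i/5$. So \eqref{eq:guard} and (G1) bound the contribution by $5\kappa/\epsilon$.
\item The anchors contribute only for $i=0$, through $\hat t_0/y=2u$. They contribute $\sqrt2/(50\epsilon)$.
\end{itemize}
In total, $\epsilon\gw{\hat t_i}\le0.04$.

Now let $f=\alpha+\beta u+\sum_i\lambda_i\hat t_i\ne0$. The anchors give $\|f\|_X^2\ge\Omega(\alpha^2+4\epsilon^2\beta^2)$. Hence $\|\alpha+\beta u\|_{\rm track}\le|\alpha|/\kappa+|\beta|\le100\epsilon\|f\|_X$, and \eqref{eq:orth} gives $|\lambda|\le2\|f\|_X$. In particular, $\|f\|_X>0$. Since $\gw u=\|1\|_X$, we obtain
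\[
\epsilon^2\gw f^2\le2\epsilon^2\Omega\beta^2+0.04^2|\lambda|^2\le0.51\|f\|_X^2<\|f\|_X^2 .
\]

\textit{Every border term is rejected.} The set $\cO$ has exactly one term in each degree from $0$ to $D+2$. So each $t'\in\partial\cO$ is a variable times a unique $t\in\cO$. In each case, we give a polynomial $f$ supported on $\{1,t,t'\}$ with $\|f\|_X<\frac\epsilon2\gw f$.
\begin{itemize}
\item For $t'=y$ or $x_k$, take $f=t'$. Then $\|f\|_X\le2\kappa/\epsilon$ and $\gw f\ge1/(100\epsilon^2)$.
\item For $t'=u^2$, take $f=u^2-4\epsilon^2$, and for $t'=ux_k$, take $f=t'$. Both vanish on the anchors. In both cases, $\|f\|_X\le2\kappa$ and $\gw f\ge\|u\|_X/\sqrt2\ge0.014/\epsilon$.
\item For $t'=ut_{a_i}$ or $yt_{a_i}$, take $f=(u-\kappa)t_{a_i}$ or $(y-1)t_{a_i}$. Then $\|f\|_X=0<\gw f$.
\item For $t'=t_b$ with $b$ an exit, take $f=t_b$, and take $c$ from (G2). By \eqref{eq:track}, $\|f\|_X\le\kappa\Phi(b)E(z(b),c)/d_b$. By \eqref{eq:guard}, $\gw f\ge\|t_b/u\|_X/d_b\ge\Phi(b)E(z(b),c)/(\epsilon d_b)$.
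\end{itemize}
By Lemma~\ref{lem:weights}, an ordinary set $X$ has the same properties. Then $\cO$ is an $\epsilon'$-inner set for every $\epsilon'\in[\epsilon/2,\epsilon]$.

\textit{Uniqueness.} Let $\cO'$ be any $\epsilon'$-inner set. Suppose that $\cO'\setminus\cO$ is nonempty, and let $t'$ be an element of least degree. Then $t'$ is a variable times some $t\in\cO\cap\cO'$, and the polynomial $f$ above contradicts the independence of $\cO'$. So $\cO'\subset\cO$, and $\cO'$ is an initial segment of this chain. It is not a proper one, because the next term could then be added.
\end{proof}

\subsection{A long guarded walk}

The walk will be a counter with periods $T_0,T_1,\dots,T_h$, each roughly the square of the previous one. Digit $k$ is stored in a coordinate of $z$ that moves at a speed of about $1/T_{k-1}$ and thus reaches a size of about $T_k/T_{k-1}$. Condition (G3) bounds the product of speed and size, which is what permits the squaring.

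Fix integers $h\ge1$, $s\ge3$ and $B\ge200s$. Let $M=2(s+1)$ and, for $k\ge0$,
\[
T_k=6M8^kB^{2^k},\qquad T_{-1}=T_0,\qquad\eta_k=\frac{10\cdot2^k}{T_{k-1}},\qquad\theta_k=2^{k+2}M\eta_k .
\]
Direct substitution gives
\begin{equation}\label{eq:param}
T_{k-1}\mid T_k,\qquad B^{2^k}\le T_k\le B^{2^{k+1}},\qquad\theta_k\le\frac{27}B\le\frac1{16},\qquad\theta_k\eta_kT_k\le4300 .
\end{equation}
Let $\Delta_k(\tau)=\dist(\tau,T_k\Z)$. Let $\Sigma_k$ be the odd $T_k$-periodic function that equals
\[
\min\{1,\ 4\tau/T_{k-1},\ 4(T_k/2-\tau)/T_{k-1}\}\qquad\text{for }0\le\tau\le T_k/2 .
\]
For $0\le k\le h$, define
\[
Y_k=\frac{6\cdot2^k}{T_{k-1}}\Delta_k+2^k\Sigma_{k+1}.
\]
Then $Y_k(0)=0$, the function $Y_k$ is $\eta_k$-Lipschitz, and $|Y_k|\le0.4\,\eta_kT_k$. The second summand records whether the next triangle wave is rising or falling.

\begin{lemma}\label{lem:digits}
Let $1\le k\le h$. If $\tau-\tau'$ is a multiple of $T_{k-1}$ but not of $T_k$, then $|Y_l(\tau)-Y_l(\tau')|\ge2^k$ for $l=k$ or $l=k-1$.
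\end{lemma}

\begin{proof}
Put $\alpha=\Delta_k(\tau)$ and $\alpha'=\Delta_k(\tau')$. If $|\alpha-\alpha'|\ge T_{k-1}/2$, then $|Y_k(\tau)-Y_k(\tau')|\ge3\cdot2^k-2\cdot2^k$.

Suppose that $|\alpha-\alpha'|<T_{k-1}/2$. On the circle $\R/T_k\Z$, the points $\tau,\tau'$ are at distance at least $T_{k-1}$. So, after possibly exchanging them, $\tau\equiv\alpha$ and $\tau'\equiv-\alpha'$, with $T_{k-1}\le\alpha+\alpha'\le T_k-T_{k-1}$. Hence $\alpha$ and $\alpha'$ both lie in $[T_{k-1}/4,\,T_k/2-T_{k-1}/4]$, and $\Sigma_k(\tau)=1=-\Sigma_k(\tau')$. Since $\Delta_{k-1}(\tau)=\Delta_{k-1}(\tau')$, we get $Y_{k-1}(\tau)-Y_{k-1}(\tau')=2^k$.
\end{proof}

\begin{proposition}\label{prop:walk}
If $q\ge1$ and $\binom{q+s-1}{s}\ge h+2$, then there is a $B^6$-guarded walk of length $D=T_h-2$ in $\N^{h+q+5}$.
\end{proposition}

\begin{proof}
We call the $h+q+5$ coordinate directions \emph{letters}. Each letter $k$ receives a vector $\bar v_k$ with four parts, and we set $v_k=B^2\bar v_k$. Choose distinct $\ell_0,\dots,\ell_h,\ell_*\in\N^q$, each with coordinate sum $s$, and let $\eta=(\eta_0,\dots,\eta_h)$.
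\begin{center}
\begin{tabular}{lcccc}
letters & clock $\in\Z^2$ & phase $\in\Z$ & label $\in\R^q$ & slow $\in\R^{h+1}$\\\hline
three clock letters & $(1,0),(0,1),(-1,-1)$ & $0$ & $0$ & $-\eta$\\
returns, $1\le l\le q$ & $0$ & $-1$ & $-e_l/(8s)$ & $-\eta$\\
controls $w_k$, $0\le k\le h$ & $0$ & $s$ & $\ell_k/(8s)$ & $-\eta+\theta_ke_k$\\
idle control $w_*$ & $0$ & $s$ & $\ell_*/(8s)$ & $-\eta$
\end{tabular}
\end{center}
We have $|\bar v_k|\le s+1$. Write $\bar z=z/B^2$ and $p_i=\bar z(a_i)$.

\textit{Step 1: the letters $k_0,k_1,\dots$.} At even $i$, use the clock letters: $T_0/6$ copies of the first, then of the second, then of the third, and so on periodically. This gives (G4). The clock part runs around a lattice triangle once every $T_0$ steps.

Divide all steps into rounds $1,2,\dots$ of $M$ steps each. The $s+1$ odd steps of a round are one control, followed by the $s$ returns that cancel its label. Suppose that the number of the round is divisible by $2^k$ but not by $2^{k+1}$, with $k\le h$. If slow coordinate $k$ of the current point $p_i$ is less than $Y_k(i)$, the control is $w_k$. In all other cases it is $w_*$.

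Consider the difference between slow coordinate $k$ of $p_i$ and $Y_k(i)$. It starts at $0$. Each step changes it by an amount in $[-2\eta_k,0]$, plus $\theta_k$ if the letter is $w_k$. Decisions about $w_k$ occur every $2^{k+1}M$ steps, and in that time the decrease is at most $\theta_k$. By induction, the difference stays in $[-\theta_k,\theta_k]$. Lemma~\ref{lem:digits} and \eqref{eq:param} now give, for $k\ge1$,
\begin{equation}\label{eq:slow}
0<|j-j'|<T_h,\ \ T_{k-1}\mid j-j'\quad\Longrightarrow\quad|\mathrm{slow}(p_j)-\mathrm{slow}(p_{j'})|\ge2^k-\tfrac18 .
\end{equation}

\textit{Step 2: the guards.} For $0\le i\le D$ and any letter $k$, let $c_{i,k}=p_i+\tilde v$. Here $\tilde v$ is obtained from $\bar v_k$ by two changes. Its slow part is replaced by that of $\bar v_{k_i}$, and its label entries outside the support of the label of $k_i$ are set to zero. Thus $c_{i,k_i}=p_{i+1}$ and $|\tilde v|\le s+1$. Call $c_{i,k}$ a \emph{guard} if $a_i+e_k$ is an exit, and let $\cC$ be the set of guards multiplied by $B^2$. We claim that
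\begin{align}
|c_{i,k}-p_j|&\ge1&&(0\le j\le D,\ j\ne i+1),\label{eq:far}\\
|c_{i,k}-p_{i+1}|&\ge1/(8s)&&(k\ne k_i).\label{eq:next}
\end{align}

For \eqref{eq:far}, we may assume that the clock and phase parts agree, because they are integral. These parts of $p_j$ are $T_0$-periodic in $j$, and we extend them to $j\in\Z$. After $j$ steps, the clock has moved $\lceil j/2\rceil$ times, and the phase is congruent to $-\lfloor j/2\rfloor$ modulo $s+1$. Put
\[
\delta_1=\lceil j/2\rceil-\lceil i/2\rceil,\qquad\delta_2=\lfloor j/2\rfloor-\lfloor i/2\rfloor,\qquad\text{so that }|\delta_1-\delta_2|\le1 .
\]
Adding a clock vector to a lattice point on the boundary of the triangle gives the next point, the point two positions back, or a point off the boundary. Hence, after shifting $j$ by a multiple of $T_0$, there are two cases:
\begin{itemize}
\item $k$ is a clock letter, $\delta_1\in\{1,-2\}$, and $\delta_2\equiv0\pmod{s+1}$;
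\item $k$ is another letter, $\delta_1=0$, and $\delta_2\equiv1\pmod{s+1}$.
\end{itemize}
Since $s\ge3$, this forces $(\delta_1,\delta_2)=(1,0)$ or $(0,1)$. So the original $j$ satisfies $j\equiv i+1\pmod{T_0}$. As $c_{i,k}$ has the slow part of $p_{i+1}$, \eqref{eq:slow} with $k=1$ proves \eqref{eq:far}.

For \eqref{eq:next}, it suffices to show that $k=k_i$ if $\tilde v$ and $\bar v_{k_i}$ agree in clock, phase and label. This is clear for clock letters. Otherwise, equal phases imply that the labels of $k$ and $k_i$ have the same sum. The entries of a label have one sign, so the truncation removed nothing. The two labels are then equal, and $k=k_i$.

Taking $k=k_i$ in \eqref{eq:far} also shows that $p_0,\dots,p_D$ are at mutual distance at least $1$.

\textit{Step 3: Gaussian sums.} Consider a ball of radius $r$, and choose $k\ge1$ with $2^{k-1}\le2r+1<2^k$. By \eqref{eq:slow}, the indices $j\le D$ with $p_j$ in the ball are distinct modulo $T_{k-1}$. So there are at most $T_{k-1}\le B^{4r+2}$ of them.

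Each $i$ gives at most $3+2(s+1)^s<B^s$ distinct guards, all within distance $s+1$ of $p_i$. Hence, for an integer $r\ge1$, a ball of radius $r$ contains at most $B^sB^{4(r+s+1)+2}\le B^{9sr}$ guards and points $p_j$.

Fix any point $p$, and let $p'$ range over those guards and points $p_j$ that are at distance at least $1/(8s)$ from $p$. If $r=\lceil|p-p'|\rceil$, then $|p-p'|^2\ge r/(64s^2)$. Therefore
\begin{equation}\label{eq:sum}
\sum_{p'}e^{-B^4|p-p'|^2/2}\le\sum_{r\ge1}B^{9sr}e^{-B^4r/(128s^2)}\le\sum_{r\ge1}e^{-B^2r}<\kappa .
\end{equation}
With $p=p_i$, inequalities \eqref{eq:far}, \eqref{eq:next} and \eqref{eq:sum} give (G1).

For (G2), let $b=a_i+e_k$ be an exit and $c=c_{i,k}$. We claim that
\begin{equation}\label{eq:pyth}
|\bar z(b)-p_j|^2-|\bar z(b)-c|^2\ge\tfrac12|c-p_j|^2\qquad(0\le j\le D).
\end{equation}
If $j=i+1$, then $\bar z(b)-c$ and $c-p_{i+1}$ have disjoint supports, and the left side equals $|c-p_j|^2$. If $j\ne i+1$, then $|\bar z(b)-c|\le\frac18+\frac18\le\frac14|c-p_j|$ by \eqref{eq:far}. The left side is then at least $(\frac9{16}-\frac1{16})|c-p_j|^2$. Now \eqref{eq:pyth} and \eqref{eq:sum} with $p=c$ give (G2).

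\textit{Step 4: condition (G3).} The clock, phase and label parts contribute at most $2MB$, $s^2$ and $1$ to $|\ip{p_i}{\bar v_k}|$. Slow coordinate $l$ of $p_i$ has modulus at most $\eta_lT_l$. By \eqref{eq:param} and $\eta_l\le2^{-l-2}\theta_l$, the slow part contributes at most
\[
\max_l\theta_l\eta_lT_l+\sum_l\eta_l^2T_l\le8600 .
\]
Passing from $p_i$ to a guard adds at most $(s+1)^2$. The total is at most $B^2$, since $B\ge200s\ge600$. Multiplying by $B^4$ gives (G3) with $A=B^6$.
\end{proof}

\subsection{Consequences for border basis computation}

\begin{theorem}\label{thm:forced}
Let $h,q\ge1$ and $s\ge3$ satisfy $\binom{q+s-1}s\ge h+2$. Let $n=h+q+7$ and $L\ge5(200s)^6$. Then there are an ordinary set $X\subset[-1,1]^n$ and a set of terms $\cO$ with the following properties, for every tolerance in $[\epsilon/2,\epsilon]$.
\begin{enumerate}
\item $\cO$ is the only inner set of $X$, and its degree is at least $L^{2^{h-3}}$.
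\item The ABM algorithm with gradient-weighted normalization returns $\cO$ for every degree-compatible term ordering.
\item No order ideal is an inner set of $X$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $B=\lfloor(L/5)^{1/6}\rfloor$. Then $B\ge200s$, $L\ge4B^6+15$ and $B\ge L^{1/8}$.

\textit{Proof of (1).} Propositions~\ref{prop:walk} and~\ref{prop:realize} give a unique inner set, of degree $T_h\ge B^{2^h}\ge L^{2^{h-3}}$.

\textit{Proof of (2) and (3).} The algorithm returns an inner set by Remark~\ref{rem:abm}. The only inner set contains $uy$ but not $y$.
\end{proof}

\begin{corollary}\label{cor:main}
There are absolute constants $\epsilon_0,C>0$ such that the conclusions of Theorem~\ref{thm:forced} hold with degree at least
\begin{enumerate}
\item $L^{2^{n-2n^{1/3}-11}}$, for all $n\ge13$ and $\epsilon\le\epsilon_0$;
\item $L^{2^{n-12}}$, for all $n\ge11$ and $L\ge Cn^6$.
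\end{enumerate}
Consequently, the worst-case degree of the ABM output on $[-1,1]^n$ is $L^{2^{(1+o(1))n}}$ as $n\to\infty$, uniformly in $\epsilon\le\epsilon_0$.
\end{corollary}

\begin{proof}
For (1), take $s=3$, $q=\lceil(6n)^{1/3}\rceil$ and $h=n-q-7$. For (2), take $q=2$, $h=n-9$ and $s=h+1$. The bound of Theorem~\ref{thm:upper} is at most $L^{2^{n+O(\log n)}}$ for $L\ge2$, which gives the last statement.
\end{proof}

\begin{remark}
Coefficient normalization behaves quite differently. By scaling consistency \cite[Theorem~5.8]{kera}, we may halve the points and the tolerance, which places our example in $[-\frac12,\frac12]^n$. There, a term of degree $d$ has root mean square value at most $2^{-d}$. So the ABM algorithm with coefficient normalization and root mean square tolerance $\epsilon$ accepts no term of degree $\log_2(1/\epsilon)$ or more, whatever $n$ is.
\end{remark}

\section{Conclusion}

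Under gradient-weighted normalization, the degree of an inner set in $[-1,1]^n$ is bounded independently of the number of points. For fixed $n$, its largest value is $L^{n2^n-o(1)}$ as $\epsilon\to0$. A degree that is doubly exponential in $n$ can be forced on every algorithm that returns an inner set, already at a constant tolerance. Testing a term only after all its proper divisors have been accepted restores a degree of $O(nL^2)$, by Remark~\ref{rem:ideal}. Theorem~\ref{thm:forced} shows the price: some border terms may then have no approximately vanishing polynomial.

We have not determined the exact exponent for the ABM algorithm itself. For $n\ge11$, it lies between $2^{n-12}$ and $n2^n$.

\begin{thebibliography}{99}

\bibitem{aafm} R.~Arya, S.~Arya, G.~D. da~Fonseca, and D.~M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459.

\bibitem{beckermann} B.~Beckermann. The condition number of real Vandermonde, Krylov and positive definite Hankel matrices. \emph{Numerische Mathematik} 85 (2000), 553--577.

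\bibitem{bci} C.~Berg, Y.~Chen, and M.~E.~H. Ismail. Small eigenvalues of large Hankel matrices: the indeterminate case. arXiv:math/9907110.

\bibitem{bi} E.~M. Bronshteyn and L.~D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Mathematical Journal} 16 (1975), 852--853.

\bibitem{be} S.~Bubeck and R.~Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. arXiv:1412.1587.

\bibitem{dudley} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory} 10 (1974), 227--236.

\bibitem{heldt} D.~Heldt, M.~Kreuzer, S.~Pokutta, and H.~Poulisse. Approximate computation of zero-dimensional polynomial ideals. \emph{Journal of Symbolic Computation} 44 (2009), 1566--1591.

\bibitem{kera} H.~Kera. Border basis computation with gradient-weighted normalization. arXiv:2101.00401.

\bibitem{kk} H.~Kera and A.~Kehrein. Gradient-weighted, data-driven normalization for approximate border bases: concept and computation. arXiv:2506.09529.

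\bibitem{klartag} B.~Klartag. On convex perturbations with a bounded isotropic constant. \emph{Geometric and Functional Analysis} 16 (2006), 1274--1290.

\bibitem{limbeck} J.~Limbeck. \emph{Computation of approximate border bases and applications}. Ph.D. dissertation, Universit\"at Passau, 2013.

\bibitem{lv} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms} 30 (2007), 307--358.

\bibitem{mm} E.~W. Mayr and A.~R. Meyer. The complexity of the word problems for commutative semigroups and polynomial ideals. \emph{Advances in Mathematics} 46 (1982), 305--329.

\bibitem{mourrain} B.~Mourrain. A new criterion for normal form algorithms. In \emph{Proceedings of AAECC-13}, LNCS 1719, Springer, 1999, 430--443.

\bibitem{nn} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

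\bibitem{wkp} E.~Wirth, H.~Kera, and S.~Pokutta. Approximate vanishing ideal computations at scale. arXiv:2207.01236.

\bibitem{wp} E.~Wirth and S.~Pokutta. Conditional gradients for the approximately vanishing ideal. arXiv:2202.03349.

\end{thebibliography}

\end{document}
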